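\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage{enumerate}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Mean-field SDE and rigidity in Fourier norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

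\begin{abstract}
We study how the law of a mean-field stochastic differential equation depends on the high frequencies of the initial law. The coefficients are Lipschitz in the state and in a Fourier norm of the law, and the noise may be multiplicative and degenerate. Errors are measured uniformly in the initial and final times and over laws with bounded second moments. Unless the drift is affine and the diffusion matrix is quadratic in the state, knowledge of the frequencies below $k$ leaves an error of at least $k^{-Ck}$ for arbitrarily large $k$. This scale is attained. It follows that a Fourier norm with weight $e^{-2\varphi(|y|)}$, $\varphi$ convex, makes some non-polynomial equation H\"older stable if and only if $\varphi(r)=O(r\log r)$. As an application, we find all such equations that are Lipschitz stable in the Gaussian norm used in mean-field optimal control.
\end{abstract}

\maketitle
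\tableofcontents

\section{Introduction}

\noindent A mean-field (or McKean--Vlasov) stochastic differential equation (SDE) in $\R^d$ has the form
\begin{equation}\label{sde}
\left\{
\begin{array}{l}
dX(t)=b(t,X(t),\cL(X(t)))\,dt+\sigma(t,X(t),\cL(X(t)))\,dB(t),\quad t\in[s,T],\\
\cL(X(s))=m,
\end{array}
\right.
\end{equation}
where $\cL$ denotes the law. It defines a flow $S_{s,t}m:=\cL(X(t))$ on probability measures. In mean-field control this flow is the state, and one has to choose a space in which to differentiate it.

Agram and \O ksendal \cite{AO} proposed the Hilbert norm
\begin{equation}\label{gauss}
\|\mu\|^2=\int|\hat\mu(y)|^2e^{-|y|^2}dy
\end{equation}
as a replacement for the Wasserstein distance. Agram and Choutri \cite{AC} use it to formulate a maximum principle for mean-field forward-backward systems, in which the law has its own adjoint variable in the dual space. Fourier norms with polynomial weights are used for viscosity solutions by Soner and Yan \cite{SY} and by Bayraktar, Ekren and Zhang \cite{BEZ}. Behind any such choice lies the question whether the flow $S_{s,t}$ is stable in the norm. A rapidly decaying weight hardly sees high frequencies, so this is a question of closure: how accurately do the low frequencies of the present law determine the future law?

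Several special cases are understood. Moments satisfy exactly closed equations for polynomial diffusions, that is, when $b$ is affine and $a=\sigma\sigma^\top$ is at most quadratic; see Cuchiero, Keller-Ressel and Teichmann \cite{CKT} and Filipovi\'c and Larsson \cite{FL}. For deterministic maps, Ikeda, Ishikawa and Sawano \cite{IIS} prove that only affine maps act boundedly, for a large class of weights that includes the Gaussian and $|y|^{-|y|}$. Philipp, Schaller, Worthmann, Peitz and N\"uske \cite{PSW} give a sufficient condition for a linear SDE with additive noise to preserve the dual space of \eqref{gauss}, and ask whether it is necessary.

Our aim is to find the fastest closure that a nonlinear equation can have. We allow coefficients that are measurable in time and Lipschitz in the state and in the Fourier norm of the law. No ellipticity is assumed. Consider two initial laws with bounded second moments, and the largest distance between their images under $S_{s,t}$, $0\le s\le t\le T$. We prove the following.
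\begin{itemize}
\item If agreement of the Fourier transforms on $\{|y|\le k\}$ guarantees an error $O(k^{-ck})$, then the Fourier transforms of $b$ and $a$ in the state variable are supported in a ball of radius $C_d/c$ (Theorem \ref{thm:nec}). If this holds for all $c$, the equation is a polynomial diffusion. For bounded drift, $\sigma=I$ and the norm \eqref{gauss}, the converse holds up to the value of the constant (Theorem \ref{thm:suf}).
\item If the equation is not a polynomial diffusion, agreement of the moments up to order $n$ leaves an error of at least $(\log n)^{-(d+3)n}$ for infinitely many $n$, even for laws that coincide outside a fixed cube. For a sine drift with $\sigma=I$, this error in the norm \eqref{gauss} is at most $(C/\log n)^n$.
\item For a weight $e^{-2\varphi(|y|)}$ with $\varphi$ convex, some non-polynomial equation is H\"older stable if and only if $\varphi(r)=O(r\log r)$ (Theorem \ref{thm:weights}). Thus noise permits nonlinear dynamics for some weights that are rigid for deterministic maps, but not for the Gaussian weight.
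\item An equation is Lipschitz stable in the norm \eqref{gauss} if and only if $b$ is affine, $a$ is a Killing tensor of Euclidean space, and an explicit matrix inequality holds (Theorem \ref{thm:gauss}).
\end{itemize}
The uniformity in $(s,t)$ includes short time lags, and we claim nothing about a single fixed lag. The constants in the exponents are not optimized.

The main step is Proposition \ref{prop:key}. It says that if the characteristic function of the increments is bounded by $e^N$ at complex starting points, then it is bounded by $2$ on a smaller region for time lags up to $N^{-A}$. The proof shows, by repeatedly doubling the lag, that a polynomial substitute for this function has no zeros. Its model is the classical fact that an entire infinitely divisible characteristic function has no zeros \cite{Lu}. Our increments are not independent, so the product rule behind that fact holds only approximately.

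Section 2 contains the notation and two lemmas on entire functions. Section 3 gives sufficient and then necessary conditions for fast closure. Section 4 treats the Gaussian norm and its use in optimal control.

\section{Generalities}

\noindent Fix $T>0$ and $d\ge1$, and let $B$ be a finite-dimensional Brownian motion. We write $\hat\mu(y)=\int e^{ix\cdot y}\mu(dx)$ and
\[
Q_r=[-r,r]^d,\qquad \D_r=\{z\in\mathbb{C}^d:\ \max_j|z_j|\le r\}.
\]
A function on $\R^d$ is called entire if it has an entire extension to $\mathbb{C}^d$, which we denote by the same letter. The \emph{spectrum} of a function of polynomial growth is the support of its distributional Fourier transform.

\begin{definition}
Let $\varphi:[0,\infty)\to[0,\infty)$ be convex, with $\varphi(0)=0$ and $\varphi\not\equiv0$.
\begin{itemize}
\item The Fourier norm of a finite complex measure $\mu$ on $\R^d$ is given by
\[
\|\mu\|_\varphi^2:=\int_{\R^d}|\hat\mu(y)|^2e^{-2\varphi(|y|)}dy.
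\]
\item $\cP_K$ is the set of probability measures with $\int|x|^2m(dx)\le K$, and $\cP:=\bigcup_{K\ge1}\cP_K$.
\end{itemize}
\end{definition}

\begin{example}
The choice $\varphi(r)=r^2/2$ gives the \emph{Gaussian norm} \eqref{gauss}. Up to a constant factor, it is the maximum mean discrepancy of the kernel $e^{-|x-x'|^2/4}$ \cite{SG}. The critical weights will turn out to be
\begin{equation}\label{crit}
\varphi_\varepsilon(r):=\frac{r\log(2+r)}{8\varepsilon},\qquad\varepsilon>0.
\end{equation}
\end{example}

\noindent The ratio $\varphi(r)/r$ is nondecreasing, so $e^{-\varphi(|y|)}$ decays at least exponentially. Hence probability measures satisfy
\begin{gather}
\|m\|_\varphi\le C,\qquad \|\cL(X)-\cL(X')\|_\varphi\le C\,E|X-X'|,\label{basic}\\
\|m-m'\|_\varphi\le Ce^{-\varphi(k)/2}\quad\text{if }\hat m=\hat m'\text{ on }\{|y|\le k\}.\label{tail}
\end{gather}

We recall two classical results.
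\begin{itemize}
\item (Borel--Carath\'eodory) If $f$ is holomorphic on $\{|w|<r\}$, $f(0)=0$ and $\re f\le H$, then $|f(w)|\le 2H|w|/(r-|w|)$.
\item (Paley--Wiener--Schwartz, \cite[Theorem 7.3.1]{Ho}) An entire function with $|f(z)|\le C(1+|z|)^2e^{\eta|\im z|}$ has its spectrum in $\{|y|\le\eta\}$.
\end{itemize}
The next lemma is a form of the two-constants theorem. Throughout, $\theta:=2^{-d}$.

\begin{lemma}\label{lem:two}
Let $F$ be entire, $r>0$ and $0<\epsilon\le1$. If $|F|\le H$ on $\D_{5r}$ and $|F|\le\epsilon H$ on $Q_r$, then $|F|\le\epsilon^\theta H$ on $\D_r$.
\end{lemma}

\begin{proof}
Let $d=1$. The map $w\mapsto r(w+1/w)/2$ sends the unit circle onto $[-r,r]$ and the annulus $\{1\le|w|\le9\}$ into $\D_{5r}$. The image of $\{1\le|w|\le3\}$ contains $\D_r$. Hadamard's three circles theorem gives $|F|\le\epsilon^{1/2}H$ there. For general $d$, apply this to one coordinate at a time.
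\end{proof}

\begin{lemma}\label{lem:ext}
Let $c>0$ and $\rho_j\to\infty$, and put $R_j=c\log\rho_j/(70\sqrt d)$. Let $u$ be continuous on $\R^d$ with $|u|\le1$. Suppose that
\[
\Big|\int u\,d(\nu-\nu')\Big|\le\rho_j^{-ck}
\]
whenever $k\ge\rho_j$ and $\nu,\nu'\in\cP_1$ satisfy $\hat\nu=\hat\nu'$ on $\{|y|\le k\}$. Then $u$ is entire, and $|u|\le\exp(\rho_j^{3/2})$ on $\D_{11R_j}$ for $j\ge j_0$, where $j_0$ does not depend on $u$.
\end{lemma}

\begin{proof}
Let $\mu$ be a complex measure with $\int(1+|x|^2)d|\mu|\le1$ and $\hat\mu=0$ on $\{|y|\le k\}$, where $k\ge\rho_j$. Its real and imaginary parts have the same two properties. Each has the form $\nu-\nu'$ with $\nu,\nu'\in\cP_1$: add the same multiple of $\delta_0$ to the positive and negative parts. Hence $|\int u\,d\mu|\le2\rho_j^{-ck}$.

Choose $\chi\in C_c^\infty((-1,1)^d)$ with $\sum_{\gamma\in\mathbb{Z}^d}\chi(y-\gamma)=1$, and define the entire functions
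\[
\check\chi(z)=(2\pi)^{-d}\int\chi(y)e^{iz\cdot y}dy,\qquad
u_\gamma(z)=\int u(x)\,e^{i\gamma\cdot(z-x)}\check\chi(z-x)\,dx .
\]
Then $\sum_\gamma u_\gamma=u$ as tempered distributions. The measure against which $u$ is integrated has Fourier transform $e^{iz\cdot y}\chi(y-\gamma)$, which vanishes for $|y|\le|\gamma|-\sqrt d$. Since $|\check\chi(z)|\le C(1+|z|)^{-d-3}e^{\sqrt d|\im z|}$, we get for large $j$
\[
|u_\gamma(z)|\le C(1+|z|)^2e^{(|\gamma|+\sqrt d)|z|}\times
\begin{cases}
1,&|\gamma|<2\rho_j,\\
\rho_j^{-c|\gamma|/2},&|\gamma|\ge2\rho_j.
\end{cases}
\]
On $\D_{11R_j}$, the terms of the second kind are at most $CR_j^2\rho_j^{-c|\gamma|/4}$. There are $O(\rho_j^d)$ terms of the first kind, each at most $\exp(C\rho_j\log\rho_j)$. So the series converges uniformly on each of these polydiscs and satisfies the stated bound.
\end{proof}

\section{The closure problem}

\noindent Fix $\varphi$ as above. From now on the coefficients of \eqref{sde} are deterministic, measurable in $t$, and satisfy the following assumption.
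\begin{itemize}
\item[(A1)] There is $C>0$ such that, for $t\in[0,T]$, $x,x'\in\R^d$ and $m,m'\in\cP$,
\begin{gather*}
|b(t,x,m)-b(t,x',m')|+|\sigma(t,x,m)-\sigma(t,x',m')|\le C\big(|x-x'|+\|m-m'\|_\varphi\big),\\
|b(t,0,\delta_0)|+|\sigma(t,0,\delta_0)|\le C.
\end{gather*}
\end{itemize}
For the Gaussian norm this is the Lipschitz assumption on the forward equation in \cite{AC}. Classical Lipschitz SDEs satisfy it for every $\varphi$. By \eqref{basic}, the coefficients have linear growth in $x$, uniformly in $(t,m)$, and are Lipschitz for the Wasserstein distance. So \eqref{sde} has a unique solution for each $m\in\cP$. Put $a=\sigma\sigma^\top$ and
\[
\Theta(m,m'):=\sup_{0\le s\le t\le T}\|S_{s,t}m-S_{s,t}m'\|_\varphi .
\]

\begin{definition}
\leavevmode
\begin{itemize}
\item The \emph{Fourier closure error} $\Lambda_K(k)$ is the supremum of $\Theta(m,m')$ over $m,m'\in\cP_K$ with $\hat m=\hat m'$ on $\{|y|\le k\}$. The \emph{closure exponent} is
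\[
\kappa:=\inf_{K\ge1}\ \limsup_{\rho\to\infty}\ \inf_{k\ge\rho}\frac{-\log\Lambda_K(k)}{k\log\rho}\in[0,\infty].
\]
\item The \emph{moment closure error} $\Gamma_K(n)$ is the supremum of $\Theta(m,m')$ over $m,m'\in\cP_K$ such that $m-m'$ is supported in $Q_K$ and annihilates all polynomials of degree at most $n$.
\item The \emph{bandwidth} $\beta\in[0,\infty]$ is the infimum of those $\varepsilon>0$ such that, for a.e.\ $t$ and all $m$, the spectra of $b(t,\cdot,m)$ and $a(t,\cdot,m)$ lie in $\{|y|\le\varepsilon\}$.
\item The equation is \emph{H\"older stable} if for each $K$ there are $C,p>0$ with $\Theta(m,m')\le C\|m-m'\|_\varphi^p$ on $\cP_K$. It is \emph{Lipschitz stable} if one can always take $p=1$.
\end{itemize}
\end{definition}

\noindent If $\Lambda_K(k)=O(k^{-ck})$ for every $K$, then $\kappa\ge c$. Because of the linear growth of $b$ and $\sigma$, we have $\beta=0$ if and only if, for a.e.\ $t$ and all $m$, the drift $b(t,\cdot,m)$ is affine and $a(t,\cdot,m)$ is a polynomial of degree at most two. We then call the equation \emph{polynomial}.

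Given $(s_0,m_0)$, let $M(t)=S_{s_0,t}m_0$. The \emph{frozen equation} is the classical SDE on $[s_0,T]$ with coefficients $b(t,x,M(t))$ and $\sigma(t,x,M(t))$. We write $X^{s,x}$ for its solutions and $P_{s,t}$ for its transition kernels, and we set
\[
u_{s,t}(x,\xi)=E\big[e^{i\xi\cdot X^{s,x}(t)}\big],\qquad v_{s,t}(x,\xi)=e^{-i\xi\cdot x}u_{s,t}(x,\xi).
\]

\begin{remark}\label{rem:transfer}
Consider a property of the pair $(b(t,\cdot,m),a(t,\cdot,m))$ that is preserved by pointwise limits with a common growth bound. An example is having spectrum in a given closed ball. If it holds at $m=M(t)$ for a.e.\ $t$ along every frozen equation, then it holds for a.e.\ $t$ and all $m$. To see this, let $s_0$ be rational, let $m_0$ run through a countable dense subset of $\cP$, and discard the resulting null sets. For the remaining $t>0$, use (A1) and the fact that $S_{s_0,t}m_0\to m_0$ as $s_0\uparrow t$.
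\end{remark}

\noindent The following lemma reduces both the sufficient and the necessary conditions to frozen equations.

\begin{lemma}\label{lem:freeze}
Assume \textup{(A1)}.
\begin{enumerate}[(a)]
\item Let $P^m$ be the kernels frozen along $(s,m)$. The quantities
\[
\sup_{t\ge s}\|S_{s,t}m-S_{s,t}m'\|_\varphi\quad\text{and}\quad\sup_{t\ge s}\|(m-m')P^m_{s,t}\|_\varphi
\]
are comparable, with constants independent of $s,m,m'$.
\item Fix a frozen equation. For $\nu,\nu'\in\cP$ and $0<\epsilon\le1$, put $m=(1-\epsilon)M(s)+\epsilon\nu$ and $m'=(1-\epsilon)M(s)+\epsilon\nu'$. Then
\[
\|(\nu-\nu')P_{s,t}\|_\varphi\le C\epsilon+C\epsilon^{-1}\Theta(m,m').
\]
\item Fix a frozen equation and $K_0\ge1$. There are $K$ and $C$ such that, for $s_0\le s\le t\le T$, $\xi\in Q_1$ and $\nu,\nu'\in\cP_{K_0}$ with $\hat\nu=\hat\nu'$ on $\{|y|\le k\}$,
\[
\Big|\int u_{s,t}(\cdot,\xi)\,d(\nu-\nu')\Big|\le C\Lambda_K(k)^{1/(d+2)}.
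\]
The same bound holds with $\Gamma_K(n)$ in place of $\Lambda_K(k)$ if instead $\nu,\nu'$ are supported in $Q_{K_0}$ and have the same moments up to order $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Run two frozen equations with the same initial value and the same Brownian motion. By (A1), Gronwall's lemma and \eqref{basic}, for every $\nu\in\cP$,
\begin{equation}\label{couple}
\|\nu P^m_{s,t}-\nu P^{m'}_{s,t}\|_\varphi^2\le C\int_s^t\|S_{s,\tau}m-S_{s,\tau}m'\|_\varphi^2\,d\tau .
\end{equation}
Since $S_{s,t}m-S_{s,t}m'=(m-m')P^m_{s,t}+m'(P^m_{s,t}-P^{m'}_{s,t})$, part (a) follows from \eqref{couple} and Gronwall's lemma.

For (b), apply (a) to the pair $M(s),m$. This gives $\|S_{s,t}m-M(t)\|_\varphi\le C\epsilon$, so $\|(\nu-\nu')(P_{s,t}-P^m_{s,t})\|_\varphi\le C\epsilon$ by \eqref{couple}. Part (a) for the pair $m,m'$ gives $\epsilon\|(\nu-\nu')P^m_{s,t}\|_\varphi\le C\Theta(m,m')$.

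For (c), choose $K\ge K_0$ with $M(s)\in\cP_K$ for all $s$, and put $\mu=(\nu-\nu')P_{s,t}$. Optimizing $\epsilon$ in (b) gives $\|\mu\|_\varphi^2\le C\Lambda_K(k)$, or $\|\mu\|_\varphi^2\le C\Gamma_K(n)$ in the second case. The quantity to be estimated is $h=|\hat\mu(\xi)|\le2$. The first moments of $|\mu|$ are uniformly bounded, so $\hat\mu$ is uniformly Lipschitz, and $|\hat\mu|\ge h/2$ on a ball of radius $h/C$ around $\xi$. Hence $h^{d+2}\le C\|\mu\|_\varphi^2$.
\end{proof}

\subsection{Sufficient conditions for fast closure}

\begin{theorem}\label{thm:suf}
Assume \textup{(A1)}. Suppose that $\sigma=I$, that $b$ is bounded, and that $\beta\le\varepsilon$ for some $\varepsilon\in(0,\infty)$.
\begin{enumerate}[(i)]
\item If $\varphi\le\varphi_\varepsilon$, the equation is Lipschitz stable.
\item If the norm is the Gaussian norm, then for every $K$ there is $C$ with
\[
\Lambda_K(k)\le Ck^{-k/(16\varepsilon)},\qquad\Gamma_K(n)\le(C/\log n)^n\qquad(k,n\ge2).
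\]
In particular, $\kappa\ge1/(16\varepsilon)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We use a weighted energy estimate in the spirit of Foias and Temam \cite{FT}. Let $\mu_t=(m-m')P^m_{s,t}$, and write $b$ for the frozen drift. By It\^o's formula,
\[
\partial_t\hat\mu_t(y)=-\tfrac12|y|^2\hat\mu_t(y)+iy\cdot\widehat{b\mu_t}(y).
\]
Let $O_j=\{j\varepsilon\le|y|<(j+1)\varepsilon\}$ and $O_j^*=O_{j-1}\cup O_j\cup O_{j+1}$. Let $f$ be a Schwartz function with spectrum in the interior of $O_j$. By Bernstein's inequality, $bf$ is again a Schwartz function. Its spectrum lies in $O_j^*$, and $\|bf\|_{L^2}\le C\|f\|_{L^2}$. By duality,
\[
\|\widehat{b\mu_t}\|_{L^2(O_j)}\le C\|\hat\mu_t\|_{L^2(O_j^*)}.
\]
Convexity and \eqref{crit} give
\[
\varphi(r+2\varepsilon)-\varphi(r)\le2\varepsilon\,\frac{\varphi(2r+4\varepsilon)}{r+2\varepsilon}\le\tfrac12\log(2+2r+4\varepsilon).
\]
So $e^{-\varphi(|y|)}\le C(1+j)^{1/2}e^{-\varphi(|y'|)}$ for $y\in O_j$ and $y'\in O_j^*$. Let $e_j$ be the norm of $\hat\mu_te^{-\varphi}$ in $L^2(O_j)$, with $e_{-1}=0$. For a.e.\ $t$,
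\[
\frac{d}{dt}\|\mu_t\|_\varphi^2\le\sum_{j\ge0}\Big(-\varepsilon^2j^2e_j^2+C(1+j)^{3/2}e_j(e_{j-1}+e_j+e_{j+1})\Big)\le C\|\mu_t\|_\varphi^2 .
\]
Gronwall's lemma and Lemma \ref{lem:freeze}(a) give $\Theta(m,m')\le C\|m-m'\|_\varphi$ on $\cP$.

(ii) The Gaussian norm is at most $C\|\cdot\|_{\varphi_\varepsilon}$. So (A1) also holds for $\varphi_\varepsilon$, and (i) gives
\begin{equation}\label{upper}
\Theta(m,m')\le C\|m-m'\|_{\varphi_\varepsilon}.
\end{equation}
The bound on $\Lambda_K$ follows from \eqref{tail}. For a pair in the definition of $\Gamma_K(n)$, Taylor's formula gives $|\hat m(y)-\hat m'(y)|\le2(K\sqrt d\,|y|)^n/n!$. If $|y|\le\sqrt n$, this is at most $(C/\sqrt n)^n$. If $|y|\ge\sqrt n$, then
\[
e^{\varphi_\varepsilon(|y|)/2}\ge\exp\Big(\frac{|y|\log n}{32\varepsilon}\Big)\ge\frac1{n!}\Big(\frac{|y|\log n}{32\varepsilon}\Big)^n .
\]
In both cases $|\hat m-\hat m'|e^{-\varphi_\varepsilon/2}\le(C/\log n)^n$. The bound on $\Gamma_K$ now follows from \eqref{upper}.
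\end{proof}

\subsection{Necessary conditions for fast closure}

\noindent The following is our main result.

\begin{theorem}\label{thm:nec}
There is a constant $C_d$, depending only on $d$, such that every equation satisfying \textup{(A1)} has the following properties.
\begin{enumerate}[(i)]
\item If $\kappa>0$, then $\beta\le C_d/\kappa$. In particular, if the equation is not polynomial, there are $K$ and $C$ such that $\Lambda_K(k)\ge k^{-Ck}$ for arbitrarily large $k$.
\item If the equation is not polynomial, there is $K$ such that $\Gamma_K(n)\ge(\log n)^{-(d+3)n}$ for infinitely many $n$.
\end{enumerate}
\end{theorem}

\noindent By Theorem \ref{thm:suf}, applied to $b(x)=(\sin x_1,0,\dots,0)$, both lower bounds are sharp up to the constants in the exponents. More generally, for the Gaussian norm, $\sigma=I$ and bounded $b$, the two theorems give
\[
\frac1{16\beta}\le\kappa\le\frac{C_d}{\beta}.
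\]
We first prove two propositions about a fixed frozen equation. In them, $s_0\le s\le t\le T$, and we drop $M(t)$ from the notation.

\begin{proposition}\label{prop:key}
There are constants $A$ and $N_0$, depending only on $d$, with the following property. Let $R\ge1$, let $N\ge N_0$ be an integer, and suppose that
\begin{itemize}
\item $|b(t,x)|\le N$ and $|\sigma(t,x)|\le N$ for all $t$ and all $x\in Q_{2R+2}$;
\item for all $s\le t$ and $\xi\in Q_1$, the function $v_{s,t}(\cdot,\xi)$ is entire and bounded by $e^N$ on $\D_{11R}$.
\end{itemize}
Then $|v_{s,t}(z,\xi)|\le2$ whenever $z\in\D_R$, $\xi\in Q_1$ and $t-s\le N^{-A}$.
\end{proposition}

\begin{proof}
Put
\[
J=N^2,\qquad n=N^4,\qquad \Xi=N^{17}.
\]
In this proof $C$ depends only on $d$, and in particular not on $A$. We take $A$ large compared with these constants, and then $N_0$ large. In Steps 1--3, $\ell$ is any number with $0<\ell\le N^{-A/4}$, and $t-s\le\ell^4$.

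\medskip\noindent\emph{Step 1: the increments are small.}
Write $\Delta=X^{s,x}(t)-x$, and let $x\in Q_{2R+1}$. Stop the process when it leaves $x+Q_\ell$. The drift then contributes at most $N\ell^4\le\ell/2$, and each coordinate of the martingale part has quadratic variation at most $N^2\ell^4$. The exponential martingale inequality gives
\begin{equation}\label{exit}
\mathbb{P}(\Delta\notin Q_\ell)\le2d\exp\Big(-\frac1{8N^2\ell^2}\Big)\le\ell^n .
\end{equation}

\medskip\noindent\emph{Step 2: a substitute for $v$ at complex frequencies.}
Since $\Delta$ need not have exponential moments, we interpolate in $\xi$. For $y\in\R^d$ and $\xi\in\mathbb{C}^d$, put $\omega(y)=(e^{iy_j/n}-1)_{j\le d}$ and, in multi-index notation,
\[
\pi(\xi,y)=\sum_{|\alpha|\le n}\binom{n\xi}{\alpha}\omega(y)^\alpha,\qquad V_{s,t}(x,\xi)=E[\pi(\xi,\Delta)].
\]
Note that $V_{s,t}$ does not depend on $\ell$. For $\xi\in\D_{3\Xi}$ we have $|\binom{n\xi}{\alpha}|\le(3n\Xi+1)^{|\alpha|}\le N^{22|\alpha|}$. Also $|\omega_j(y)|\le\min(2,|y_j|)$. For $y\in Q_{2\ell}$, the full binomial series sums to $e^{i\xi\cdot y}$. Hence, for $\xi\in\D_{3\Xi}$,
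\begin{equation}\label{pi}
\begin{aligned}
&|\pi(\xi,y)|\le N^{Cn}&&\text{for }y\in\R^d,\\
&|\pi(\xi,y)-e^{i\xi\cdot y}|\le N^{Cn}\ell^n,\quad|e^{i\xi\cdot y}|\le2&&\text{for }y\in Q_{2\ell}.
\end{aligned}
\end{equation}

For $|\alpha|\le n$, consider
\[
f_\alpha(x):=E[\omega(\Delta)^\alpha]=\sum_{\gamma\le\alpha}(-1)^{|\alpha-\gamma|}\binom\alpha\gamma v_{s,t}(x,\gamma/n).
\]
This function is entire and bounded by $2^{|\alpha|}e^N$ on $\D_{11R}$. On $Q_{2R}$, \eqref{exit} gives $|f_\alpha|\le\ell^{|\alpha|}+2^{|\alpha|}\ell^n\le\ell^{|\alpha|}2^{|\alpha|}e^N$. By Lemma \ref{lem:two}, $|f_\alpha|\le(2\ell^\theta)^{|\alpha|}e^N$ on $\D_{2R}$. So $V_{s,t}$ is entire in both variables, $V_{s,t}(z,0)=1$, and
\begin{align}
|V_{s,t}|&\le N^{Cn}&&\text{on }\D_{11R}\times\D_{3\Xi},\label{crude}\\
|V_{s,t}-1|&\le e^N\sum_{\alpha\ne0}(2N^{22}\ell^\theta)^{|\alpha|}\le\ell^{\theta/2}e^N&&\text{on }\D_{2R}\times\D_{3\Xi}.\label{fine}
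\end{align}
By \eqref{exit} and \eqref{pi}, $|V_{s,t}-v_{s,t}|\le N^{Cn}\ell^n$ on $Q_{2R}\times Q_1$. Lemma \ref{lem:two} and \eqref{crude} then give
\begin{equation}\label{close}
|V_{s,t}-v_{s,t}|\le(N^C\ell^\theta)^n\le e^{-n}\quad\text{on }\D_{2R}\times Q_1 .
\end{equation}

\medskip\noindent\emph{Step 3: composition.}
Let $s\le\tau\le t$. We claim that the usual composition formula for symbols holds in the form
\begin{equation}\label{comp}
\Big|V_{s,t}-\sum_{|\gamma|\le n}\frac{(-i)^{|\gamma|}}{\gamma!}\,\partial_\xi^\gamma V_{s,\tau}\;\partial_z^\gamma V_{\tau,t}\Big|\le e^{-n}\quad\text{on }\D_{2R}\times\D_{2\Xi}.
\end{equation}
First let $x\in Q_{2R}$ and $\xi\in\D_{2\Xi}$. Write $\approx$ for equality up to $N^{Cn}\ell^n$. Let $\Delta_1$ and $\Delta_2$ be the increments of $X^{s,x}$ over $[s,\tau]$ and $[\tau,t]$, and let $\mathcal{E}=\{\Delta_1\in Q_\ell\}$. By \eqref{exit} and the Markov property, both increments lie in $Q_\ell$ outside an event of probability at most $2\ell^n$. So \eqref{pi} gives
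\begin{align*}
V_{s,t}(x,\xi)&\approx E\big[e^{i\xi\cdot\Delta_1}\pi(\xi,\Delta_2);\mathcal{E}\big]
=E\big[e^{i\xi\cdot\Delta_1}V_{\tau,t}(x+\Delta_1,\xi);\mathcal{E}\big]\\
&\approx\sum_{|\gamma|\le n}\frac1{\gamma!}E\big[\Delta_1^\gamma e^{i\xi\cdot\Delta_1};\mathcal{E}\big]\,\partial_z^\gamma V_{\tau,t}(x,\xi).
\end{align*}
In the last step we used that all Taylor coefficients of $V_{\tau,t}(\cdot,\xi)$ at $x$ are at most $N^{Cn}$, by \eqref{crude} and Cauchy's estimates with radius one.

The entire function $\xi\mapsto E[e^{i\xi\cdot\Delta_1};\mathcal{E}]$ is $\approx V_{s,\tau}(x,\xi)$ on $\D_{3\Xi}$. Since $\gamma!\le N^{4n}$, Cauchy's estimates give
\[
E\big[\Delta_1^\gamma e^{i\xi\cdot\Delta_1};\mathcal{E}\big]\approx(-i)^{|\gamma|}\partial_\xi^\gamma V_{s,\tau}(x,\xi)\quad\text{for }\xi\in\D_{2\Xi}.
\]
Thus the left side of \eqref{comp} is at most $N^{Cn}\ell^n$ on $Q_{2R}\times\D_{2\Xi}$. By \eqref{crude} and Cauchy's estimates, it is at most $N^{Cn}$ on $\D_{10R}\times\D_{2\Xi}$. Lemma \ref{lem:two} proves \eqref{comp}.

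\medskip\noindent\emph{Step 4: absence of zeros.}
For real $j\in[0,J]$, let
\[
\Omega_j=\D_{2R-j/J}\times\D_{(2-j/J)\Xi}.
\]
We prove by induction on $j=0,1,\dots,J$ that
\begin{equation}\label{ind}
V_{s,t}\text{ has no zero in }\Omega_j\text{ whenever }t-s\le2^{j-J}N^{-A}.
\end{equation}
For $j=0$, use \eqref{fine} with $\ell=2^{-J/4}N^{-A/4}$. It gives $|V_{s,t}-1|\le2^{-\theta N^2/8}e^N<1$.

From now on take $\ell=N^{-A/4}$. Assume \eqref{ind} for some $j<J$, and let $V$ be one of the functions to which it applies. Since $\Omega_j$ is convex, $V=e^\psi$ there, with $\psi$ holomorphic and $\psi(z,0)=0$. By \eqref{fine}, $\re\psi\le2N$. The Borel--Carath\'eodory inequality on complex lines through $\xi=0$ gives
\begin{equation}\label{psi}
|\psi|\le16JN=16N^3\quad\text{on }\Omega_{j+1/2}.
\end{equation}
Around any point of $\Omega_{j+1}$, the polydisc with radius $1/(2J)$ in $z$ and $\Xi/(2J)$ in $\xi$ lies in $\Omega_{j+1/2}$. Consider the concentric polydisc with radii $N^{-6}$ and $\Xi N^{-6}=N^{11}$. By the Schwarz lemma, $\psi$ differs there from its value at the center by at most $32N^3\cdot2N^{-4}\le1$. Cauchy's estimates therefore give the relative bounds
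\[
|\partial_z^\gamma V|\le e\,\gamma!\,N^{6|\gamma|}|V|,\qquad|\partial_\xi^\gamma V|\le e\,\gamma!\,N^{-11|\gamma|}|V|\qquad\text{on }\Omega_{j+1}.
\]

Now let $t-s\le2^{j+1-J}N^{-A}$ and $\tau=(s+t)/2$. These bounds apply to $V_{s,\tau}$ and $V_{\tau,t}$. Since $\gamma!\le N^{4|\gamma|}$ for $|\gamma|\le n$, the term with index $\gamma$ in \eqref{comp} has modulus at most $e^2N^{-|\gamma|}|V_{s,\tau}V_{\tau,t}|$. So the terms with $\gamma\ne0$ add up to at most half the modulus of the leading term. By \eqref{psi}, on $\Omega_{j+1}$,
\[
|V_{s,t}|\ge\tfrac12|V_{s,\tau}V_{\tau,t}|-e^{-n}\ge\tfrac12e^{-32N^3}-e^{-N^4}>0 .
\]
This completes the induction.

\medskip\noindent\emph{Step 5: conclusion.}
If $t-s\le N^{-A}$, then $V_{s,t}=e^\psi$ on $\Omega_J\supset\D_R\times\D_\Xi$, with $\psi(z,0)=0$ and $\re\psi\le2N$. The Borel--Carath\'eodory inequality gives $|\psi|\le4N/(\Xi-1)$ on $\D_R\times Q_1$. Together with \eqref{close}, this gives $|v_{s,t}|\le2$ there.
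\end{proof}

\begin{proposition}\label{prop:band}
Let $\eta>0$. Suppose that the functions $v_{s,t}(\cdot,\xi)$, for $s\le t$ and $\xi\in Q_1$, are entire. Suppose that there are $R_j\to\infty$ and integers $N_j$ with $R_j^2\le N_j\le e^{\eta R_j}$ such that all these functions are bounded by $e^{N_j}$ on $\D_{11R_j}$. Then, for a.e.\ $t$, the spectra of $b(t,\cdot)$ and $a(t,\cdot)$ lie in $\{|y|\le3(A+1)\eta\}$.
\end{proposition}

\begin{proof}
By linear growth, Proposition \ref{prop:key} applies to $(R_j,N_j)$ for large $j$. Fix $s<t$ and $\xi\in Q_1$. Divide $[s,t]$ into $\lceil TN_j^A\rceil$ equal intervals $[t_l,t_{l+1}]$, and put
\[
q_j(z)=\frac1{t-s}\sum_l\big(v_{t_l,t_{l+1}}(z,\xi)-1\big).
\]
For large $j$, Proposition \ref{prop:key} gives $|q_j|\le e^{(A+1)\eta R_j}$ on $\D_{R_j}$.

Let $q(\tau,x)=i\xi\cdot b(\tau,x)-\frac12\xi\cdot a(\tau,x)\xi$. For real $x$, It\^o's formula gives
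\[
v_{t_l,t_{l+1}}(x,\xi)-1=\int_{t_l}^{t_{l+1}}E\big[e^{i\xi\cdot(X^{t_l,x}(\tau)-x)}q(\tau,X^{t_l,x}(\tau))\big]d\tau .
\]
By the standard moment estimates,
\[
|q_j(x)|\le C(1+|x|)^2,\qquad q_j(x)\to\bar q(x):=\frac1{t-s}\int_s^tq(\tau,x)\,d\tau .
\]

Let $z=x+iy$ with $y\neq0$ and $|z|\le R_j/4$. On the half-disc $\{|w|\le R_j/2,\ \im w\ge0\}$, consider the holomorphic function
\[
w\mapsto\frac{q_j(x+wy/|y|)}{(w+i(1+|x|))^2}.
\]
It is bounded by $2C$ on the diameter and by $e^{(A+1)\eta R_j}$ on the arc. The harmonic measure of the arc at $w=i|y|$ is $\frac4\pi\arctan(2|y|/R_j)\le3|y|/R_j$. Hence
\[
|q_j(z)|\le C(1+|z|)^2e^{3(A+1)\eta|\im z|}\qquad\text{for }|z|\le R_j/4,
\]
with $C$ independent of $j$. By Montel's theorem, $\bar q$ is entire and satisfies the same bound on $\mathbb{C}^d$. By the Paley--Wiener--Schwartz theorem, its spectrum lies in the stated ball.

Varying $\xi$, we get the same conclusion for the averages of $b$ and $a$ over $[s,t]$. For a.e.\ $s$, these averages converge to $b(s,x)$ and $a(s,x)$ as $t\downarrow s$, first for rational $x$ and then, by (A1), for all $x$. They have a common growth bound, so they converge as tempered distributions. This proves the proposition.
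\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nec}]
(i) Let $0<c<\kappa/(d+2)$ and fix a frozen equation. By Lemma \ref{lem:freeze}(c) and the definition of $\kappa$, there is one sequence $\rho_j\to\infty$ for which all the functions $u_{s,t}(\cdot,\xi)$, $\xi\in Q_1$, satisfy the hypothesis of Lemma \ref{lem:ext}. So they are entire. With $R_j=c\log\rho_j/(70\sqrt d)$ and $N_j=\lfloor\rho_j^2\rfloor$, we have for large $j$
\[
|v_{s,t}(\cdot,\xi)|\le\exp(11dR_j+\rho_j^{3/2})\le e^{N_j}\quad\text{on }\D_{11R_j}.
\]
Proposition \ref{prop:band} applies with $\eta=140\sqrt d/c$. By Remark \ref{rem:transfer}, $\beta\le420\sqrt d\,(A+1)/c$. Letting $c\uparrow\kappa/(d+2)$ gives $\beta\le C_d/\kappa$. If $\beta>0$, then $\kappa<\infty$, and the lower bound on $\Lambda_K$ holds with any $C>\kappa$.

(ii) Suppose that, for every $K$, we have $\Gamma_K(n)<(\log n)^{-(d+3)n}$ for all large $n$. Fix a frozen equation, $r\ge1$ and $1<p<(d+3)/(d+2)$. Expand $u=u_{s,t}(\cdot,\xi)$ on $Q_r$ in products of Chebyshev polynomials $T_\alpha(x/r)$. The coefficient $c_\alpha$ is the integral of $u$ against a real measure on $Q_r$. This measure has total variation at most $2^d$ and annihilates the polynomials of degree less than $|\alpha|$. By Lemma \ref{lem:freeze}(c),
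\[
|c_\alpha|\le(\log|\alpha|)^{-p|\alpha|}\quad\text{for large }|\alpha|,
\]
uniformly in $s$, $t$ and $\xi\in Q_1$. For $R\ge1$ we have $|T_\alpha(z/r)|\le(3R)^{|\alpha|}$ on $\D_R$. So the series converges on $\mathbb{C}^d$ and equals $u$ on $Q_r$. As $r$ is arbitrary, $u$ is entire.

Now take $r=1$. On $\D_R$, the terms with $(\log|\alpha|)^p\ge6R$ have a bounded sum. The other terms have $|\alpha|\le\exp((6R)^{1/p})$ and $|c_\alpha|\le 2^d$. Hence
\[
|v_{s,t}(\cdot,\xi)|\le\exp\exp(CR^{1/p})\quad\text{on }\D_{11R}.
\]
Since $p>1$, Proposition \ref{prop:band} applies for every $\eta>0$, with $R_j=j$ and $N_j=\lfloor e^{\eta j}\rfloor$ for large $j$. By Remark \ref{rem:transfer}, $\beta=0$.
\end{proof}

\noindent We can now say which Fourier norms are compatible with nonlinear dynamics.

\begin{theorem}\label{thm:weights}
Let $\varphi:[0,\infty)\to[0,\infty)$ be convex, with $\varphi(0)=0$ and $\varphi\not\equiv0$. In every dimension, the following are equivalent.
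\begin{enumerate}[(i)]
\item $\varphi(r)=O(r\log r)$ as $r\to\infty$.
\item Some non-polynomial equation satisfying \textup{(A1)} is Lipschitz stable in $\|\cdot\|_\varphi$.
\item Some non-polynomial equation satisfying \textup{(A1)} is H\"older stable in $\|\cdot\|_\varphi$.
\end{enumerate}
\end{theorem}

\begin{proof}
Under (i), $\varphi\le\varphi_\varepsilon$ for some $\varepsilon>0$. Theorem \ref{thm:suf} with $b(x)=(\sin\varepsilon x_1,0,\dots,0)$ and $\sigma=I$ gives (ii). Clearly (ii) implies (iii).

Suppose that (i) fails, and take a H\"older stable equation. By \eqref{tail}, for each $K$ there are $C,p>0$ with $\Lambda_K(k)\le Ce^{-p\varphi(k)/2}$. Since $\varphi(k)/k$ is nondecreasing,
\[
\inf_{k\ge\rho}\frac{-\log\Lambda_K(k)}{k\log\rho}\ge\frac p2\,\frac{\varphi(\rho)}{\rho\log\rho}-o(1).
\]
So $\kappa=\infty$, and the equation is polynomial by Theorem \ref{thm:nec}. Thus (iii) fails.
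\end{proof}

\section{The Gaussian norm}

\noindent In this section $\varphi(r)=r^2/2$, and we write $\|\cdot\|$ for the norm. If $g$ is the standard Gaussian density on $\R^d$, then
\[
\|\mu\|=(2\pi)^{d/2}\|g*\mu\|_{L^2}.
\]
By Theorem \ref{thm:weights}, only polynomial equations can be H\"older stable. Not all of them are Lipschitz stable, and we now identify those that are.

\begin{definition}
A \emph{Killing tensor} is a symmetric matrix $a(x)$ of polynomials of degree at most two such that $r\mapsto y\cdot a(x+ry)y$ is constant for all $x,y\in\R^d$. We say that the equation satisfies condition (G) if, for a.e.\ $t$ and all $m$, the drift $b(t,\cdot,m)$ is affine, $a(t,\cdot,m)$ is a Killing tensor, and the matrix
\[
\tilde a:=a-\nabla\tilde b-(\nabla\tilde b)^\top,\qquad\text{where }\tilde b:=b-\tfrac12\dv a,
\]
is positive semidefinite at every $x$.
\end{definition}

\noindent For $d=1$, condition (G) says that $\sigma^2$ does not depend on $x$, that $b$ is affine, and that $2\partial_xb\le\sigma^2$. For $d\ge2$ it also allows multiplicative noise, such as the random rigid motions $dX=\sum_l(\Sigma_lX+c_l)\circ dB_l$ with skew-symmetric matrices $\Sigma_l$. For $b(x)=b_0x$ and constant $\sigma$, it reads $b_0+b_0^\top\le\sigma\sigma^\top$. For the same kernel, the sufficient condition of \cite[Theorem 2.1]{PSW} is the stronger inequality $2(b_0+b_0^\top)\le\sigma\sigma^\top$.

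\begin{theorem}\label{thm:gauss}
Under \textup{(A1)}, the equation is Lipschitz stable in the Gaussian norm if and only if \textup{(G)} holds. In that case $\Theta(m,m')\le C\|m-m'\|$ on all of $\cP$.
\end{theorem}

\begin{proof}
In both directions the equation is polynomial, by (G) or by Theorem \ref{thm:weights}. The coefficients of the polynomials are uniformly bounded by (A1). Fix a frozen equation.

\medskip\noindent\emph{Step 1: the equation for the smoothed law.}
Let $\mu$ have compact support. Then $\mu P_{s,t}$ has moments of all orders, so $F_t=g*(\mu P_{s,t})$ is bounded in the Schwartz space. Since $g*(x_j\nu)=(x_j+\partial_j)(g*\nu)$, the Fokker--Planck equation gives $\partial_tF_t=\cA_tF_t$, where
\begin{equation}\label{A4}
\cA_t=\tfrac12\sum_{i,j}\partial_i\partial_j\,a_{ij}(t,x+\partial)-\sum_i\partial_i\,b_i(t,x+\partial).
\end{equation}
The operators $x_j+\partial_j$ commute, so this is well defined. We claim that if $a$ is a Killing tensor, the same equation holds with
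\begin{equation}\label{A2}
\cA_tF=\tfrac12\dv(\tilde a\nabla F)-\dv(\tilde bF).
\end{equation}
The Fokker--Planck operator is $\nu\mapsto\frac12\dv(a\nabla\nu)-\dv(\tilde b\nu)$. As $\tilde b$ is affine, $g*(\tilde b\nu)=\tilde bF+(\nabla\tilde b)\nabla F$ for $F=g*\nu$. So it remains to check that $\dv(a\nabla\,\cdot)$ commutes with convolution by $g$. This is a form of a classical fact \cite{Ca}, which we verify directly.

The Killing property gives $\partial_ka_{ij}+\partial_ia_{jk}+\partial_ja_{ki}=0$, and hence $\nabla\tr a=-2\dv a$. Put $w=x-x'$. Since $\tr a$ is quadratic,
\[
\tr a(x)-\tr a(x')=-(\dv a(x)+\dv a(x'))\cdot w .
\]
Also $w\cdot a(x)w=w\cdot a(x')w$. Therefore the two expressions
\begin{align*}
\dv_x\big(a(x)\nabla_xg(w)\big)&=g(w)\big[w\cdot a(x)w-\tr a(x)-\dv a(x)\cdot w\big],\\
\dv_{x'}\big(a(x')\nabla_{x'}g(w)\big)&=g(w)\big[w\cdot a(x')w-\tr a(x')+\dv a(x')\cdot w\big]
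\end{align*}
are equal. This proves the claim.

\medskip\noindent\emph{Step 2: sufficiency.}
Under (G), for real $\mu$, formula \eqref{A2} gives
\[
\frac d{dt}\|F_t\|_{L^2}^2=-\int\nabla F_t\cdot\tilde a\nabla F_t\,dx-(\dv\tilde b)\|F_t\|_{L^2}^2\le C\|F_t\|_{L^2}^2 .
\]
So $\|\mu P_{s,t}\|\le C\|\mu\|$, with $C$ independent of the frozen equation. This extends to all finite measures by approximation in total variation. Lemma \ref{lem:freeze}(a) gives $\Theta(m,m')\le C\|m-m'\|$.

\medskip\noindent\emph{Step 3: necessity.}
Assume Lipschitz stability, and choose $K$ with $M(s)\in\cP_{K-1}$ for all $s$. In Lemma \ref{lem:freeze}(b) we have $m,m'\in\cP_K$ for small $\epsilon$. Letting $\epsilon\to0$, we get $\|\mu P_{s,t}\|\le L\|\mu\|$ for all compactly supported $\mu$ of total mass zero, with $L$ independent of $\mu,s,t$. The functions $g*\mu$ are dense in $L^2$: if $h$ is orthogonal to all of them, then $g*h$ is a constant in $L^2$, so $h=0$. Thus $g*\mu\mapsto F_t$ extends to an operator $U_{s,t}$ on $L^2$ of norm at most $L$. For $F\in L^2$ and Schwartz functions $f$,
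\[
\langle U_{s,t}F,f\rangle=\langle F,f\rangle+\int_s^t\langle U_{s,\tau}F,\cA_\tau^*f\rangle\,d\tau .
\]

We test this identity with wave packets, as is usual for necessary conditions of well-posedness. Suppose that $f_j$ are Schwartz functions of unit norm, that $h_j\downarrow0$, and that $\lambda$ is a bounded measurable real function with
\begin{equation}\label{packet}
\operatorname*{ess\,sup}_\tau\|h_j\cA_\tau^*f_j-\lambda(\tau)f_j\|_{L^2}\to0 .
\end{equation}
Then $\lambda\le0$ a.e. Indeed, $w_j(r)=\langle U_{s,s+h_jr}f_j,f_j\rangle$ satisfies $w_j(0)=1$ and $w_j'(r)=\lambda(s+h_jr)w_j(r)+o(1)$. If $s<T$ is a Lebesgue point of $\lambda$, then $w_j(r)\to e^{r\lambda(s)}$ for every $r>0$, whereas $|w_j|\le L$.

Fix $f\in C_c^\infty$ of unit norm and $x_0,y\in\mathbb{Q}^d$, and let $a^{(2)}$ be the homogeneous quadratic part of $a$. First take $f_j(x)=f(x)e^{ijy\cdot x}$ and $h_j=j^{-4}$. The fourth order part of \eqref{A4} has constant coefficients, and \eqref{packet} holds with $\lambda(\tau)=\frac12y\cdot a^{(2)}(\tau,y)y$. So, for a.e.\ $\tau$ and all $x,y\in\R^d$, the function $r\mapsto y\cdot a(\tau,x+ry)y$ is concave. It is also nonnegative, hence constant. Thus $a(\tau,\cdot)$ is a Killing tensor.

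We may now use \eqref{A2}. Take $f_j(x)=j^{d/4}f(\sqrt j(x-x_0))e^{ijy\cdot x}$ and $h_j=j^{-2}$. Then \eqref{packet} holds with $\lambda(\tau)=-\frac12y\cdot\tilde a(\tau,x_0)y$. So $\tilde a(\tau,\cdot)$ is positive semidefinite for a.e.\ $\tau$. Remark \ref{rem:transfer} gives (G).
\end{proof}

\subsection{Consequences for optimal control}

\noindent Our results do not affect the use of the Gaussian norm for stating assumptions on the coefficients, as in (A1). They restrict its use as a norm for the state.

Let $\mathbb{K}$ be the dual of the space of real finite measures with the Gaussian norm. It is the Hilbert space of functions $f=g*h$ with $h\in L^2$, and in \cite{AC} it carries the adjoint variable attached to the law. Fix a feedback control for which the closed-loop coefficients satisfy (A1). For $f\in\mathbb{K}$, consider the payoffs
\[
J^f_{s,t}(m)=\int f\,d(S_{s,t}m).
\]
These are bounded linear functionals of the final law. Nevertheless, their sensitivity to the current law is usually not bounded in $\mathbb{K}$.

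\begin{corollary}
If \textup{(A1)} holds and \textup{(G)} fails, there is $K$ such that, for every $f$ in a dense $G_\delta$ subset of $\mathbb{K}$, the functions $J^f_{s,t}$, $0\le s\le t\le T$, have no common Lipschitz constant on $\cP_K$. In particular, they do not have Fr\'echet derivatives that are bounded in $\mathbb{K}$ uniformly in $s,t$ and $m\in\cP_K$.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:gauss}, there is $K$ such that the linear functionals
\[
f\mapsto\frac{J^f_{s,t}(m)-J^f_{s,t}(m')}{\|m-m'\|},\qquad s\le t,\quad m\ne m'\in\cP_K,
\]
have unbounded norms. The Banach--Steinhaus theorem gives the first assertion. The second follows because $\cP_K$ is convex.
\end{proof}

\noindent Starting from linear dynamics does not avoid the difficulty. Let $f$ be bounded and continuous, and consider
\[
\left\{
\begin{array}{l}
dX(t)=u(t)\,dt+dB(t),\\
\cL(X(0))=m,
\end{array}
\right.
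\qquad
\mathcal{V}(m)=\sup_uE\Big[f(X(T))-\tfrac12\int_0^T|u(t)|^2dt\Big].
\]
The controls are square integrable and progressively measurable with respect to $X(0)$ and $B$. The variational formula of Bou\'e and Dupuis \cite{BD} gives
\[
\mathcal{V}(m)=\int w\,dm,\qquad w(x)=\log E\big[e^{f(x+B(T))}\big].
\]

\begin{proposition}
The value function $\mathcal{V}$ is H\"older continuous on $\cP_1$ in the Gaussian norm only if $f$ is constant.
\end{proposition}

\begin{proof}
If $\mathcal{V}$ is H\"older continuous, then \eqref{tail} and Lemma \ref{lem:ext}, applied to a multiple of $w$, show that $w$ is entire. The rest is a classical argument, also used for scores of diffusion models in \cite[Lemma B.3]{Mi}. The function $e^w$ is the convolution of $e^f$ with a Gaussian density, so $\re w(z)\le C+|\im z|^2/(2T)$. By the Borel--Carath\'eodory inequality and Liouville's theorem, $w$ is a polynomial. It is bounded on $\R^d$, hence constant. Gaussian convolution is injective on bounded continuous functions, so $f$ is constant.
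\end{proof}

\end{document}
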